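# The Price of an Unknown Prior in Random-Effect Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random-effect bandit, the means of $K$ arms are drawn from a common distribution that the agent does not know. We determine what this ignorance costs in the Gaussian model, measured against the exact Bayes-optimal policy for the true prior. The best achievable worst-case ratio of Bayes regrets is $1+\Theta(1/\sqrt{\log K})$, uniformly over all horizons $n\ge2$. The lower bound holds when only the prior mean is unknown. The upper bound holds when the prior variance is unknown too. It rests on a reduction that makes any policy robust to errors in the prior of each arm, even when the true and assumed joint priors are nearly singular.

## 1 INTRODUCTION

We study stochastic bandits whose arm means are sampled independently with mean $\mu_0$ and variance $\sigma_0^2$, and whose rewards have noise variance $\sigma^2$. Zhu and Kveton (2022) proposed to estimate this prior from the arms of a single task. Their algorithm ReUCB has $\tilde O(\sqrt{Kn})$ Bayes regret when both variances are known. Estimating $\mu_0$ introduces a factor $1+\sigma^2/(K\sigma_0^2)$ into their bound, which they interpret as the price of learning it. They give no lower bound and treat an unknown $\sigma_0$ only empirically.

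That factor compares two upper bounds. The actual price compares the best policy that lacks the prior with the best policy that has it. It is not visible in regret bounds that are tight only up to a constant. It also disappears in the classical limit of fixed $K$ and $n\to\infty$, where a prior-free rule is first-order Bayes optimal (Lai, 1987).

This paper has three contributions. First, we show that for all $K,n\ge2$ there is a noise level at which an unknown $\mu_0$ inflates the optimal regret by a factor of at least $1+c/\sqrt{\log K}$. Second, we construct a policy that knows neither $\mu_0$ nor $\sigma_0$ and, for large $K$, is within a factor $1+C/\sqrt{\log K}$ of optimal under every Gaussian prior. Third, we give a general reduction for misspecified priors, which lets us compete with the Bayes-optimal policy without describing it.

## 2 RANDOM-EFFECT BANDITS

Let $\theta=(\mu_0,\sigma_0)$ with $\sigma_0>0$. The arm means are i.i.d. $\mu_k\sim\mathcal N(\mu_0,\sigma_0^2)$. Given the means, the rewards $r_{k,j}\sim\mathcal N(\mu_k,\sigma^2)$ are independent. A policy $\pi$ may be randomized and knows $K$, $n$ and $\sigma>0$. It pulls arm $I_t$ in round $t$, and $n_{k,t}$ counts the pulls of arm $k$ in the first $t$ rounds. With $\Delta_k=\max_i\mu_i-\mu_k$, define

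$$R_n(\pi,\theta)=\mathbb E\sum_{t=1}^n\Delta_{I_t},\qquad V_n(\theta)=\min_\pi R_n(\pi,\theta),\qquad \Gamma(K,n)=\inf_\pi\sup_\theta\frac{R_n(\pi,\theta)}{V_n(\theta)}.$$

We call $\Gamma(K,n)$ the *price of an unknown prior*. Two further quantities organize the analysis:

$$b=1+\sigma^2/\sigma_0^2,\qquad T=n/b.$$

It takes about $b$ pulls to assess one arm, so $T$ is an *effective horizon*.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. We write $\phi,\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable. Except in Section 5.2, Section 6 and Lemma 6, we assume $K\ge K_0$ for a large absolute constant $K_0$. In proofs we choose units so that $\theta=(0,1)$, unless stated otherwise.

Let $g_K$ be the expected maximum of $K$ independent standard normals, so that $\sqrt{2\log K}-C\le g_K\le\sqrt{2\log K}$. Then $R_n=ng_K-G$, where $G=\mathbb E\sum_t(\mu_{I_t}-\mu_0)$ is the *gain*. By the Cauchy–Schwarz inequality,

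$$\text{any random set of }N\text{ rounds contributes at most }C\sqrt{\mathbb E[N^2]\log K}\text{ to }R_n.\tag{1}$$

## 3 MODEL ESTIMATION

### 3.1 Estimating $\mu_k$ When $\theta$ Is Known

After $j$ rewards with average $\bar r_{k,j}$, the posterior of $\mu_k$ is $\mathcal N(m_{k,j},v_j)$. Here $v_j=\sigma^2/(\sigma^2+j)$, $w_j=1-v_j$ and $m_{k,j}=w_j\bar r_{k,j}$. The update is

$$m_{k,j+1}=m_{k,j}+d_jz_{k,j},\qquad z_{k,j}=\frac{r_{k,j+1}-m_{k,j}}{\sqrt{\sigma^2+v_j}},\qquad d_j^2=\frac{v_j^2}{\sigma^2+v_j}=\frac{v_jv_{j+1}}{\sigma^2}=v_j-v_{j+1}.$$

Under any policy, the *innovations* $z$ observed in successive rounds are i.i.d. standard normal. Write $m_k(t)$ and $w_k(t)$ for the values at $j=n_{k,t}$. Since $w_j\le j/b$,

$$\mathbb E\sum_km_k(t)^2=\mathbb E\sum_kw_k(t)\le T.\tag{2}$$

### 3.2 Estimating $\theta$

We use a pilot experiment with stages $i=0,1,\dots$. Set

$$T_i=n/2^i,\qquad K_i=1+\big\lceil\min\{T_i,\sqrt K\}^{1/2}\big\rceil,\qquad a_i=2\max\{1,K^{-1/100}\log T_i\}.$$

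Stage $i$ draws $2^i$ fresh rewards from each of the first $K_i$ arms. Let $\hat\mu_0$ and $s_i^2$ be the sample mean and unbiased sample variance of the $K_i$ averages. The pilot stops at the first stage with $s_i^2\ge a_i\sigma^2/2^i$. It returns $\hat\theta=(\hat\mu_0,\hat\sigma_0)$, where $\hat\sigma_0^2=s_i^2-\sigma^2/2^i$.

We then perturb the estimate, to weaken its dependence on the arm means. Let $\varepsilon=K^{-1/20}$ and $\theta'=(\mu_0',\sigma_0')=\hat\theta+\varepsilon\hat\sigma_0U$, with $U$ uniform on $[-1,1]^2$. Let $\theta^\circ$ be the first point, in a fixed enumeration of $\mathbb Q^2$, with $\|\theta^\circ-\theta'\|_\infty\le\varepsilon\sigma_0'$. Write $b^\circ,T^\circ$ for the values of $b,T$ at $\theta^\circ$, and put $T_*=\exp(K^{1/100})$.

**Proposition 1.**

1. *Let $C\le T\le T_*^2$, $Q=\min\{T,\sqrt K\}^{1/2}$ and $0<x\le1/4$. With probability at least $1-Ce^{-cQx^2}$, the pilot takes at most $CbQ$ rounds and $\|\hat\theta-\theta\|_\infty\le x\sigma_0$.*
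2. *Let $T>T_*^2$. There is an event of probability at least $1-T^{-4}$ on which $T^\circ>T_*$. The length of the pilot, restricted to this event, has $L^2$ norm at most $CK^{1/4}(1+\sigma^2\sigma_0^{-2}\log T)$.*

The proof is in Appendix B.

## 4 ALGORITHM

We cannot simply run the optimal policy for $\theta^\circ$ and appeal to the closeness of priors. An error of $\varepsilon$ in each arm makes the joint priors nearly singular. The next theorem, proved in Appendix C, removes this obstacle. Let $\kappa=e^{3\sqrt{\log K}}=K^{o(1)}$.

**Theorem 2.** *Fix any $\theta^\circ$ with $T^\circ\ge1$. Let $L=\log(KT^\circ)$ and $0<\delta\le L^{-4}$. For every policy $\pi$ there is a policy $\pi'$ such that, for all $\theta$ with $\|\theta-\theta^\circ\|_\infty\le\delta\sigma_0^\circ$,*

$$R_n(\pi',\theta)\le\big(1+C\sqrt{\delta L^3}\big)R_n(\pi,\theta^\circ)+C\sigma_0^\circ b^\circ\kappa L^2/\delta.$$

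**Algorithm 1.** Run the pilot and compute $\theta^\circ$. Discard the pilot rewards, and run the following policy $\pi_{\theta^\circ}$ until the horizon ends.

- **If $T^\circ<\sqrt K/2$:** let $\ell^\circ=\log(e+T^\circ)$. Pull each of the last $\lceil T^\circ/(\ell^\circ)^2\rceil$ arms $\lceil b^\circ\ell^\circ\rceil$ times, then commit to the best average.
- **If $\sqrt K/2\le T^\circ\le T_*$:** run the policy $\pi'$ of Theorem 2, with $\delta=4\varepsilon$ and $\pi$ Bayes optimal for $\theta^\circ$.
- **If $T^\circ>T_*$:** let $\alpha=K^{-1/600}$ and pull the arm with the largest index. An unpulled arm has index $\infty$, and an arm with $j\ge1$ pulls has index
$$U_{k,j}=\bar r_{k,j}+(1+\alpha)\sigma\sqrt{2\log(n/j)/j}.\tag{3}$$

### 4.1 Related Algorithm Designs

Simchowitz et al. (2021) bound the prior sensitivity of Thompson sampling and related methods by about $n^2$ times the total variation distance between the joint priors. That distance tends to one when $\delta\gg K^{-1/2}$. Theorem 2 applies to every policy and tolerates errors as large as $L^{-4}$, but it modifies the policy. Its simulator uses the transform of Rosenblatt (1952).

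Kveton et al. (2021) and Basu et al. (2021) learn a prior across many tasks and compare with Thompson sampling. Adusumilli, Gu and Tao (2026) study empirical Bayes estimation from adaptively collected data. We have one task, and our objective is the reward collected in it.

The index (3) is a variant of that of Lai (1987). The perturbation in Section 3.2 is akin to randomized rounding in replicable learning (Impagliazzo et al., 2022).

## 5 REGRET ANALYSIS

Our main result is the following.

**Theorem 3.** *(1) For all $K\ge2$ and $n\ge2$ there is a $\sigma_0$ such that every policy $\pi$, even one that knows $\sigma_0$, satisfies*

$$\sup_{\mu_0}R_n(\pi,\theta)\ \ge\ V_n(\theta)+cn\sigma_0\ \ge\ \Big(1+\frac{c}{\sqrt{\log K}}\Big)V_n(\theta).$$

*(2) For all $K\ge K_0$, $n$ and $\theta$, the Bayes regret of Algorithm 1 is at most $(1+C/\sqrt{\log K})V_n(\theta)$. If $T\ge\sqrt K$, it is at most $(1+K^{-c})V_n(\theta)$.*

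*Hence $\Gamma(K,n)=1+\Theta(1/\sqrt{\log K})$ for $K\ge K_0$, uniformly in $n\ge2$.*

Note that $V_n(\theta)$ does not depend on $\mu_0$.

### 5.1 Discussion

The factor $1+\sigma^2/(K\sigma_0^2)$ differs from the actual price in both directions. It is unbounded as $\sigma/\sigma_0$ grows, whereas the price stays below $1+C/\sqrt{\log K}$. On the other hand, our hard instance has $\sigma^2/\sigma_0^2\asymp n$. For $n\le\sqrt K$, say, the factor is then $1+O(K^{-1/2})$, while no policy achieves better than $1+c/\sqrt{\log K}$. Additional arms do not help to estimate $\mu_0$ when there is no time to assess them. The theorem also shows that an unknown $\sigma_0$ does not change the order of the worst-case price.

Earlier results do not reach this precision. Lai (1987) and Kaufmann (2018) fix $K$ and the prior and let $n\to\infty$. Atsidakou et al. (2023) give finite-time upper bounds that match Lai's rate asymptotically, up to constants. Bayati et al. (2020) treat many arms, and Zhu, Duchi and Van Roy (2026) treat linear-Gaussian bandits, both up to logarithmic factors. To our knowledge, no policy was known to approach the Bayes-optimal regret uniformly over horizons and Gaussian priors.

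Our result is information-theoretic. Algorithm 1 calls a Bayes-optimal policy and a minimax theorem, and we do not claim that it is computationally efficient. The constants are far from practical, and the exponent in $K^{-c}$ is not optimized. The Gaussian assumption cannot be weakened to finite variance (Section 6).

### 5.2 Proof of Theorem 3(1)

Take $\sigma_0=1$. Since $V_n\le ng_K$, the second inequality follows from the first. We draw $\mu_0$ at random and show that $G^*-G\ge cn$. Here $G$ is the average gain of $\pi$, and $G^*$ is the optimal gain when $\mu_0$ is known. All quantities in Section 3.1 are now computed from the centered rewards $r_{k,j}-\mu_0$.

Let $h$ be a small constant and $n_0$ a large one. First suppose $n\ge n_0$. Take $\sigma^2=n/h$ and $\mu_0\sim\mathcal N(0,1/h)$. We show that a good policy must follow the largest $m_k(t)$ and must also sample unevenly. Uneven sampling makes the identity of the leader depend on $\mu_0$.

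**Step 1: the gain with known $\mu_0$.** Let $S_k(t)$ be the sum of the innovations of arm $k$ in the first $t$ rounds. For $j<n$ we have $1-h\le\sigma d_j\le1$. Therefore

$$\mathbb E\sum_k\big(m_k(t)-S_k(t)/\sigma\big)^2\le h^3.\tag{4}$$

Put $B=\sigma^{-1}(1-1/K)\sum_{t=0}^{n-1}\sqrt{2t/\pi}$, so that $B\ge n\sqrt h/4$ for large $n$. An agent that knows $\mu_0$ can always pull an arm with the largest $S_k(t)$. Lemma 6 and (4) give

$$G^*\ge B-n\sqrt h\,(h+n^{-1/2}).\tag{5}$$

For $\pi$, the same two facts give

$$G\le B+nh^{3/2}-D,\qquad D=\sum_{t=0}^{n-1}\mathbb E\big[\max_km_k(t)-m_{I_{t+1}}(t)\big].\tag{6}$$

If $G\le n\sqrt h/8$, then (5) finishes the proof. So assume $G>n\sqrt h/8$.

**Step 2: sampling is uneven.** We have $G=\mathbb E\sum_kn_{k,n}m_k(n)$ and $\mathbb E\sum_km_k(n)=0$. By Cauchy–Schwarz and (2), with $T\le h$,

$$\frac{n^2}{64}\le\mathbb E\sum_k\Big(n_{k,n}-\frac nK\Big)^2=\sum_{t=0}^{n-1}\mathbb E\Big[2\Big(n_{I_{t+1},t}-\frac tK\Big)+1-\frac1K\Big].$$

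Now draw $t$ uniformly from $\{0,\dots,n-1\}$ and write $I=I_{t+1}$. Let $\bar w$ and $\bar m$ be the averages of $w_k(t)$ and $m_k(t)$ over $k$, and set $Y=(w_I(t)-\bar w)/h\le1$. Since $0\le j/n-w_j/h\le h$ for $j\le n$,

$$\mathbb EY\ge\frac1{128}-\frac1{2n}-h\ge\frac1{200}.$$

It follows that $\mathbb P(Y\ge1/400)\ge1/400$.

**Step 3: the leader is uncertain.** Condition on $t$, the first $t$ rounds and $I$, but not on $\mu_0$. Then $\mu_0$ is Gaussian with precision $h+\sum_kw_k(t)\le2h$. The variable $\bar m-m_I(t)$ is affine in $\mu_0$ with slope $hY$. So it is conditionally Gaussian with standard deviation at least $|Y|\sqrt{h/2}$.

Write its conditional mean as $\sqrt hX$. By (2) and $(\bar m-m_I)^2\le\sum_km_k^2$, we have $\mathbb EX^2\le1$. Thus $Y\ge1/400$ and $|X|\le30$ hold together with probability at least $1/400-1/900=1/720$. Hence

$$D/n\ge\mathbb E(\bar m-m_I(t))^+\ge c_1\sqrt h,\qquad c_1=\tfrac1{720}\,\mathbb E(Z/600-30)^+>0.$$

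By (5) and (6), $G^*-G\ge n\sqrt h\,(c_1-2h-n^{-1/2})$. This is at least $cn$ for a suitable choice of $h$ and $n_0$.

**Step 4: short horizons.** Let $2\le n<n_0$. Take $\sigma=1$ and $\mu_0\sim\mathcal N(0,1)$. Let $r$ be the first reward and $m=(r-\mu_0)/2$. Condition on $r$, $\mu_0$, $I_1$ and $I_2$.

The later changes in the $m_k$ have total mean square at most $n$. So round $t\ge2$ gains at most $m\,\mathbb P(I_t=I_1)+\sqrt n$. An informed agent can secure $(n-1)m^+$ from these rounds. Suppose $\pi$ repeats its first arm when $m<0$, or switches when $m>0$. Then it falls short of the optimal continuation by at least $|m|-n^{3/2}$. In all other cases the shortfall is nonnegative.

Given any $|r|\le1$ and any $I_1,I_2$, each of the events $\pm m\ge1+n_0^{3/2}$ has probability at least $c$. So $G^*-G\ge c$, which suffices because $n<n_0$. ∎

### 5.3 Proof of Theorem 3(2)

Lemma 4 gives

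$$V_n\ge cn\sqrt{\log K}\ \text{ if }T\le\sqrt K,\qquad V_n\ge cb\sqrt K\ \text{ if }T\ge\sqrt K/100.\tag{7}$$

For the second bound, apply the first to the initial $\lceil b\sqrt K/100\rceil$ rounds.

We begin with the first branch of the algorithm. Suppose $C\le T\le\sqrt K$ and $T/4\le T^\circ\le4T$. Exploration takes at most $Cn/\log T$ rounds and has zero gain. With $A$ arms and $j$ pulls each, the committed arm has expected mean $\sqrt{w_j}\,g_A$. Here $w_j\ge1-4/\ell^\circ$, so this mean is at least $\sqrt{2\log T}-C$. If the branch runs on fresh arms for at least $n(1-C/\sqrt T)$ rounds, its gain is therefore at least

$$n(\sqrt{2\log T}-C)\ge G^*-Cn,\tag{8}$$

where the inequality is Lemma 4.

**Case 1: $T<\sqrt K/100$.** By (7), it suffices to show $G\ge G^*-Cn$. If $T\le C$, this holds for every policy by (2). Otherwise apply Proposition 1(1) with $x=1/4$.

Pilot rounds have zero gain, because negating all rewards leaves the pilot's schedule unchanged. On the event in the proposition, $T/4\le T^\circ\le4T$. The first branch then runs on arms disjoint from the pilot's, so (8) applies. Whether this event fails is determined once the pilot ends. By (2) and Cauchy–Schwarz, its failure contributes at least $-(CTe^{-c\sqrt T})^{1/2}\ge-C$ to the gain of each later round. Adding these terms gives the claim.

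**Case 2: $\sqrt K/100\le T\le T_*^2$.** Apply Proposition 1(1) with $x=\varepsilon^2$. The failure probability is at most $Ce^{-cK^{1/20}}$, while $T\le e^{2K^{1/100}}$. By (1) and (7), the failure event and the pilot together cost at most $CbK^{1/4}\sqrt{\log K}\le K^{-c}V_n$.

On the good event, condition on the arm means and the pilot. Then $\theta'$ has density at most $(2\varepsilon(1-\varepsilon^2))^{-2}$. It lies in the square centered at $\theta$ with half-side $\varepsilon(1+2\varepsilon)$. Its law is thus at most $1+C\varepsilon$ times the uniform law on that square, which does not depend on the arm means. Regret is nonnegative, so the remaining rounds cost at most

$$(1+C\varepsilon)\sup_{\|\theta^\circ-\theta\|_\infty\le3\varepsilon}R_n(\pi_{\theta^\circ},\theta).$$

Fix such a $\theta^\circ$, and note that $T/2\le T^\circ\le2T$.

- The first branch requires $T<\sqrt K$. Its regret is at most $(1+C/\sqrt{\log K})V_n$, by (7) and (8).
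- In the second branch, apply Theorem 2 twice. Centered at $\theta^\circ$, it bounds the regret in terms of $V_n(\theta^\circ)$. Centered at $\theta$, it bounds $V_n(\theta^\circ)$ in terms of $V_n(\theta)$. Both times $L\le2K^{1/100}$, so $4\varepsilon\le L^{-4}$. The regret is at most $(1+CK^{-1/100})V_n+Cb\kappa K^{7/100}$, which is at most $(1+K^{-c})V_n$ by (7).
- In the third branch, Lemma 8 bounds the regret by $(1+K^{-c})V_n$.

**Case 3: $T>T_*^2$.** By Proposition 1(2) and (1), the failure event and the pilot cost at most $CK^{1/4}\sqrt{\log K}(1+\sigma^2\log T)$. This is at most $K^{-c}V_n$ by Lemma 8. The other rounds cost at most the $n$-round regret of (3), which the same lemma bounds by $(1+K^{-c})V_n$. ∎

## 6 EXAMPLES

**Two rounds.** The slow decay in $K$ is visible with explicit constants at $n=2$. An informed agent gains $\mathbb E\,m_{1,1}^+=\sqrt{w_1/(2\pi)}$. As the law of $\mu_0$ becomes diffuse, the best uninformed gain tends to zero. Letting $\sigma/\sigma_0\to0$ gives

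$$\Gamma(K,2)\ge\big(1-1/(\sqrt{8\pi}\,g_K)\big)^{-1}.$$

This is about $1.10$ for $K=50$, and still about $1.04$ for $K=10^6$.

**Non-Gaussian effects.** Under the second-moment assumption of Zhu and Kveton (2022), the price is unbounded for every $K\ge2$. The mechanism is that of Bubeck, Perchet and Rigollet (2013). Let $\mu_k-\mu_0$ be uniform on $\{-1,1\}$ and let $\sigma=1$.

An informed agent can cycle through the arms, leaving each one when the sum of $r-\mu_0$ over the current visit turns negative. A visit to a low arm has finite expected length, and a visit to a high arm lasts forever with positive probability. So its regret is bounded in $n$.

Now consider the instances $(1,-1,\dots,-1)$ and $(1,3,\dots,3)$. They have probability $2^{-K}$ under $\mu_0=0$ and $\mu_0=2$, respectively. By the Bretagnolle–Huber inequality, the regrets $\rho,\rho'$ of any policy on them satisfy $\rho+\rho'\ge(n/2)e^{-4\rho}$. One of them is therefore $\Omega(\log n)$.

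## 7 CONCLUSIONS

In a Gaussian random-effect bandit, a single task with many arms suffices to approach the Bayes-optimal regret without knowing the prior. The worst-case relative loss is of order $1/\sqrt{\log K}$ at every horizon $n\ge2$. It becomes polynomially small once the effective horizon reaches $\sqrt K$. We leave open the best exponent in that regime, the case of unknown $\sigma$, and an efficient implementation.

## A Lemmas

**Lemma 4.** *Every policy has $\mathbb E\mu_{I_t}\le\sqrt{2\log(2+T)}+1$ in every round.*

*Proof.* For any $\lambda$, the process $e^{-\lambda^2w_k(t)/2}\cosh(\lambda m_k(t))$ is a martingale with mean one. Hence

$$e^{-\lambda^2/2}\,\mathbb E[\cosh(\lambda m_k(t))-1]\le\mathbb E\big[1-e^{-\lambda^2w_k(t)/2}\big]\le\tfrac12\lambda^2\,\mathbb Ew_k(t).$$

Summing over $k$ and using (2) gives $\mathbb Ee^{\lambda\max_km_k(t)}\le2+\lambda^2Te^{\lambda^2/2}$. Apply Jensen's inequality with $\lambda=\sqrt{2\log(2+T)}\ge1$, and use $2\log\lambda\le\lambda$. ∎

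Let $M=\max_{k\ge2}\mu_k$ and $p(\Delta)=K\,\mathbb E\phi(M-\Delta)$. Then $p$ is the intensity of the positive gaps: $\mathbb E\sum_{k:\Delta_k>0}f(\Delta_k)=\int_0^\infty fp$ for every $f\ge0$.

**Lemma 5.** *We have $c\le p(\Delta)\le\kappa$ on $(0,1]$, and $\Delta^2p(\Delta)\le CK\log K$ for all $\Delta$.*

*Proof.* Let $x=\sqrt{2\log K}$. Gaussian tail bounds give $\mathbb P(M\le x-1)\le1/K$ and $\mathbb P(M>x)\le1/4$. So $K\phi(x)/2\le p\le1+K\phi(x-2)\le\kappa$ on $(0,1]$. For the last claim, use $\Delta^2\le2M^2+2(M-\Delta)^2$. ∎

The next lemma concerns following the leader, which is classical for discounted Brownian arms (Karatzas, 1984). Our potential is a fixed-time analogue of the integral formula of Whittle (1980).

**Lemma 6.** *Let $S(0)=0\in\mathbb R^K$. In each round, a coordinate chosen from the past receives an independent standard normal increment. Then*

$$\mathbb E\max_kS_k(t)\le(1-1/K)\sqrt{2t/\pi}.$$

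*Always choosing a largest coordinate attains this bound to within $1$.*

*Proof.* Let $A_x(y)=\sum_k(x_k-y)^+$ and $H_s(a)=2\Phi(a/\sqrt s)-1$. Define

$$\Psi(x,s)=\sqrt{2s/\pi}+\int_{\mathbb R}\big[H_s(A_x(y))-\mathbf 1\{y<0\}\big]\,dy.$$

Then $\Psi(0,s)=(1-1/K)\sqrt{2s/\pi}$. With $x^*=\max_kx_k$, we also have $0\le\Psi(x,s)-x^*\le\sqrt{2s/\pi}$. Since $\partial_sH_s=H_s''/2$,

$$2\partial_s\Psi=H_s'(0)+\int_{-\infty}^{x^*}H_s''(A_x(y))\,dy,\qquad \partial_{x_k}^2\Psi=H_s'(A_x(x_k))+\int_{-\infty}^{x_k}H_s''(A_x(y))\,dy.$$

Let $\nu(y)=\#\{i:x_i>y\}=-A_x'(y)$. Because $H_s''\le0$ on $[0,\infty)$,

$$2\partial_s\Psi-\partial_{x_k}^2\Psi=\int_{x_k}^{x^*}H_s''(A_x(y))\,(1-\nu(y))\,dy\ge0.$$

Thus $\mathbb E\Psi(x+\sqrt uZe_k,s-u)$ is nonincreasing in $u\in[0,s]$. So $\Psi(S(u),t-u)$ is a supermartingale, which proves the upper bound.

Now follow the leader. The sum $\Sigma_t=\sum_kS_k(t)$ is a Gaussian random walk. The difference $O_t=\Sigma_t-\max_kS_k(t)$ is nonincreasing, and $O_u\le(1-1/K)\Sigma_u$ for all $u$. Hence

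$$\mathbb E\max_kS_k(t)=-\mathbb EO_t\ge(1-1/K)\,\mathbb E\max_{0\le u\le t}(-\Sigma_u).$$

By the formula of Kac (1954), the last expectation equals $\sum_{u=1}^t\mathbb E[\Sigma_u^+]/u=\sum_{u=1}^t(2\pi u)^{-1/2}\ge\sqrt{2t/\pi}-1$. ∎

**Lemma 7.** *Let $X$ be the maximum of at most $K$ independent Gaussians with standard deviations in $[u,1]$. For $0\le h\le u$, $L\ge1$ and all $y$,*

$$\mathbb E(X-y+h)^+\le e^{\gamma}\,\mathbb E(X-y)^++Ke^{-4L},\qquad\gamma=5h\sqrt L/u.$$

*Proof.* Let the variables be $X_k\sim\mathcal N(a_k,s_k^2)$. Fix $x$, and let $\mathcal B=\{k:x\le a_k+4s_k\sqrt L\}$. The standard normal hazard rate is at most $5\sqrt L$ below $4\sqrt L$. So $p_k=\mathbb P(X_k>x)$ and $p_k'=\mathbb P(X_k>x-h)$ satisfy $p_k\le p_k'\le e^\gamma p_k$ for $k\in\mathcal B$. With all indices in $\mathcal B$,

$$\mathbb P\Big(\max_{k\in\mathcal B}X_k>x-h\Big)=\sum_kp_k'\prod_{i<k}(1-p_i')\le e^\gamma\sum_kp_k\prod_{i<k}(1-p_i)\le e^\gamma\,\mathbb P(X>x).$$

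Use a union bound for $k\notin\mathcal B$ and integrate over $x\ge y$. Each $k$ adds at most $\mathbb E(Z-4\sqrt L+1)^+\le e^{-4L}$. ∎

## B Proof of Proposition 1

Generate the rewards of all stages in advance, and let $q_i=2^i/\sigma^2$. The stopping condition is $(1+q_i)\chi_i\ge a_i$, where $\chi_i\sim\chi^2_{K_i-1}/(K_i-1)$. By Chernoff's bound, $\mathbb P(\chi_i\ge y)$ for $y>1$ and $\mathbb P(\chi_i\le y)$ for $y<1$ are at most $(ye^{1-y})^{(K_i-1)/2}$.

(1) A stage with $q_i<1/2$ has $T_i>T$, and it stops with probability at most $e^{-ca_i(K_i-1)}$. Such stages with $T_i\le\sqrt K$ contribute at most $Ce^{-c\sqrt T}$ in total. Among the others, at most $CK^{1/100}$ share each value of $\lfloor a_i\rfloor$, so they contribute at most $Ce^{-cK^{1/4}}$.

The first stage with $2^i\ge10b$ has $a_i\le4$, $q_i\ge10$ and $K_i-1\ge Q/5$. So with probability at least $1-Ce^{-cQ}$, the pilot stops at a stage with $q_i\ge1/2$ and $2^i<20b$. Its length is then at most $CbQ$, which is less than $n$ for $T\ge C$.

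These stages satisfy $2^i\ge b/3$, so there are at most six. In each, there are at least $Q/5$ averages, and they are i.i.d. Gaussian with variance at most $3$. Gaussian and chi-square tail bounds give the stated accuracy.

(2) Let $\ell=\log T$. Let $i_0$ be the first stage with $q_i\ge\ell$, and $i_1$ the last stage with $T_i>4T_*$. Then $b/2\le2^{i_0}\le1+2\sigma^2\ell$ and $2^{i_1}\ge b\sqrt T/8$. Hence $i_1-i_0\ge\ell/2$, and $a_i\le\ell/2$ for $i\ge i_0$.

Stage $i_0+j\le i_1$ fails to stop only if $\chi_{i_0+j}<2^{-j-1}$. This has probability at most $e^{-c(j+1)K^{1/4}}$. So the pilot stops by stage $i_1$ with probability at least $1-T^{-4}$. On this event, its length has $L^2$ norm at most $CK^{1/4}2^{i_0}$. Finally, stopping at $i\le i_1$ gives $\hat\sigma_0^2\ge\sigma^2/2^i$. Then $b^\circ\le3\cdot2^i$, and so $T^\circ>T_*$. ∎

## C Proof of Theorem 2

Choose units so that $\theta^\circ=(0,1)$, and write $b,T$ for $b^\circ,T^\circ$. Let $\Theta=\{\theta:\|\theta-\theta^\circ\|_\infty\le\delta\}$.

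We use the minimax theorem of Fan (1953). It allows the exchange of a maximum over a compact convex set and an infimum over a convex set, when the payoff is affine in each argument and continuous in the first. Distributions on $\Theta$ form such a compact set, policies can be mixed, and $R_n(\pi',\theta)$ is continuous in $\theta$. So it suffices to prove the bound on average over $\theta\sim\Lambda$, for an arbitrary known distribution $\Lambda$ on $\Theta$.

The policy $\pi'$ runs $\pi$ in a simulation that follows the prior $\theta^\circ$ exactly. The simulated means are close to the real ones. A UCB rule then resolves the small discrepancies among the best arms.

**Step 1: the policy.** Set $J_1=\lceil128\sigma^2L/\delta\rceil$ and $J_2=\lceil\sigma^2/\delta^2\rceil\ge J_1$. A superscript $\theta$ marks the posterior means, posterior variances and innovations computed under $\theta$. Unmarked ones are computed under $\theta^\circ$, and a tilde marks simulated quantities. Suppose $\pi$ requests arm $k=\tilde I_t$, after $j$ earlier requests for it.

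- If $j<J_2$, the round is *forwarded*. Pull arm $k$ and set
$$\tilde z=\Phi^{-1}\Big(\int\Phi(z^\theta_{k,j})\,\Lambda_t(d\theta)\Big),$$
where $\Lambda_t$ is the posterior of $\theta$ given the earlier forwarded rewards.
- If $j\ge J_2$, the round is *free*. Draw a fresh standard normal $\tilde z$. Let $\mathcal S_t$ be the set of arms requested at least $J_1$ times so far, and pull the arm in $\mathcal S_t$ with the largest UCB. The UCB of an arm averages its first $J_1$ rewards and its rewards from free rounds. It adds $c_i=\sigma\sqrt{32L/i}$, where $i$ is their number.

In both cases, report the reward $\tilde m_{k,j}+\sqrt{\sigma^2+v_j}\,\tilde z$ to $\pi$, so that $\tilde m_{k,j+1}=\tilde m_{k,j}+d_j\tilde z$. Rewards from free rounds never enter the simulation.

By the probability integral transform, each $\tilde z$ is standard normal given the simulator's past. The simulated history therefore has exactly the law of $\pi$ under $\theta^\circ$.

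**Step 2: coupling the means.** Write $\theta=(a,\tau)$. We have $v_j^\theta/v_j=1+v_j^\theta(1-\tau^{-2})$ and $m^\theta_{k,j}=v_j^\theta a\tau^{-2}+(v_j^\theta/v_j)m_{k,j}$. Uniformly on $\Theta$, these identities give

$$|v_j^\theta-v_j|\le C\delta v_j^2,\qquad|m^\theta_{k,j}-m_{k,j}|\le C\delta v_j(1+|m_{k,j}|).\tag{9}$$

Hence $|z^\theta_{k,j}-z_{k,j}|\le C\delta d_j(1+|m_{k,j}|+|z_{k,j}|)$. In a forwarded round, $\tilde z$ lies between the smallest and largest $z^\theta_{k,j}$, so it obeys the same bound. For $j\le J_2$, therefore,

$$|\tilde m_{k,j}-m_{k,j}|\le C\delta\sum_{i\ge0}d_i^2\,(1+|m_{k,i}|+|z_{k,i}|).\tag{10}$$

Here the forwarded rewards are read from an infinite sequence drawn in advance. Given $\theta$, each $m_{k,i}$ and $z_{k,i}$ is Gaussian with bounded mean and variance. Since $\sum_id_i^2=1$, the right side of (10) has sub-Gaussian norm at most $C\delta$.

Let $N_k$ be the total number of requests for arm $k$, and $j_k=\min\{N_k,J_2\}$. Define

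$$\xi_k=\frac{\mu_k-m^\theta_{k,j_k}}{\sqrt{v^\theta_{j_k}}},\qquad\tilde\mu_k=\tilde m_{k,N_k}+\sqrt{v_{N_k}}\,\xi_k.$$

Given $\theta$ and the simulator's history, the $\xi_k$ are i.i.d. standard normal. So $\tilde\mu$ and the simulated history have the joint law of the means and the history of $\pi$ under $\theta^\circ$. In particular, $\mathbb E\sum_t\tilde\Delta_{\tilde I_t}=R_n(\pi,\theta^\circ)$. Moreover,

$$\tilde\mu_k-\mu_k=(\tilde m_{k,N_k}-\tilde m_{k,j_k})+(\tilde m_{k,j_k}-m_{k,j_k})+(m_{k,j_k}-m^\theta_{k,j_k})+\Big(\sqrt{v_{N_k}}-\sqrt{v^\theta_{j_k}}\Big)\xi_k.$$

Each term has sub-Gaussian norm at most $C\delta$:

- The first is a martingale with Gaussian increments and total variance at most $v_{J_2}\le\delta^2$.
- The second is bounded by (10).
- The third is at most $C\delta(1+|m^\theta_{k,j_k}|)$ by (9), and $m^\theta_{k,j_k}$ is a conditional expectation of $\mu_k$.
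- The coefficient in the fourth is at most $C\delta$ in absolute value, by (9) and $v_{J_2}\le\delta^2$.

Thus $\max_k|\tilde\mu_k-\mu_k|\le\eta:=C\delta\sqrt L$ with probability at least $1-e^{-4L}$.

We also need every UCB average of $i\in[J_1,n]$ rewards to be within $c_i$ of its mean. Since $J_1\ge b/2$, this range has at most $2L$ dyadic blocks. By the maximal inequality, each arm fails on each block with probability at most $2e^{-8L}$. By (1), the failure of either event costs at most $Cb$. We now bound the regret when both hold.

**Step 3: forwarded rounds.** In such a round,

$$\Delta_{I_t}\le(1+2\eta)\tilde\Delta_{\tilde I_t}+2\eta\,\mathbf 1\{\tilde\Delta_{\tilde I_t}<1\}.$$

By Lemma 5, the last terms have expected sum at most $2\eta J_2(1+\kappa)\le Cb\kappa\sqrt L/\delta$.

**Step 4: free rounds.** Let $D_t=\max_k\mu_k-\max_{k\in\mathcal S_t}\mu_k$. If the UCB rule pulls arm $k$ with count $i$, then $\Delta_k\le D_t+2c_i$. We may assume $\Delta_k>0$.

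If $2c_i>\sqrt\delta\,\Delta_k$, then $J_1\le i<J_1/\Delta_k^2$, and so $\Delta_k<1$. By Lemma 5, all such pulls have expected cost at most

$$\kappa\int_0^1\min\{n\Delta,J_1/\Delta\}\,d\Delta\le\kappa(b+J_1L)\le Cb\kappa L^2/\delta.$$

Otherwise $\Delta_k\le D_t/(1-\sqrt\delta)$. Since $\tilde I_t\in\mathcal S_t$,

$$D_t\le(X_t-\tilde\mu_{\tilde I_t}+2\eta)^+,\qquad X_t=\max_{k\notin\mathcal S_t}\tilde\mu_k,$$

with $\max\emptyset=-\infty$. This bound is nonnegative and involves only simulated quantities, so we now drop the restriction to the good events.

Condition on the simulated past, on $\tilde I_t$ and on $\tilde\mu_{\tilde I_t}$. The $\tilde\mu_k$ with $k\notin\mathcal S_t$ are then independent Gaussians with variances in $[\delta/(129L),1]$. Lemma 7 applies with $h=2\eta$, because $\delta\le L^{-4}$. It bounds the conditional expectation of $(X_t-\tilde\mu_{\tilde I_t}+2\eta)^+$ by that of

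$$(1+C\sqrt{\delta L^3})\,\tilde\Delta_{\tilde I_t}+Ke^{-4L}.$$

Summing over the rounds and using $nKe^{-4L}\le b$ completes the proof. ∎

## D Very Long Horizons

The argument here follows Lai and Robbins (1985) and Lai (1987). We need it uniformly in $K$ and $\sigma$, including when most arms receive only a few pulls.

**Lemma 8.** *Let $\ell=\log T\ge K^{1/100}/2$. Then the index policy (3) has regret at most $(1+K^{-c})V_n$, and $V_n\ge cK(1+\sigma^2\ell)/\sqrt{\log K}$.*

*Proof.* Note that $\ell\ge\alpha^{-6}/2$. Put $\lambda=\log(T\Delta^2)$ and $f=2\sigma^2\lambda/\Delta^2$, both viewed as functions of $\Delta$. Let $\underline\Delta$ be the gap at which $\lambda=\alpha\ell$. Define

$$F(a)=\int_{\underline\Delta}^\infty\Delta\,\lceil af\rceil\,p(\Delta)\,d\Delta,\qquad F=F(1).$$

We show that both regrets equal $F$ up to a factor $1+O(\sqrt\alpha\log K)$.

**Step 1: properties of $F$.** On average, at least $K/2$ gaps lie in $[1,C\sqrt{\log K}]$. Also $p\ge c$ on $[\underline\Delta,1]$. Hence

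$$F\ge c\big(K+\sigma^2K\ell/\sqrt{\log K}+\sigma^2\ell^2\big).\tag{11}$$

Given $M$, the variable $\Delta=M-\mu_1$ has density at most one. Also $\lambda/\Delta\le\ell+2$ for $\Delta\ge1$. Therefore

$$\mathbb E\big[\lambda\Delta^{-1}\mathbf 1\{\Delta\ge\underline\Delta\}\,\big|\,M\big]\le C\ell^2.\tag{12}$$

Next consider $\lceil(1+9\alpha)f\rceil-\lceil(1-9\alpha)f\rceil$. If $f\ge\alpha^{-1/2}$, it is at most $2\sqrt\alpha f$. Otherwise it is at most one, and it vanishes unless $|\log f-\log i|\le10\alpha$ for some integer $1\le i\le2\alpha^{-1/2}$. Since $d\log f/d\log\Delta\le-1$, this confines $\log\Delta$ to a set of measure at most $40\sqrt\alpha$. Lemma 5 and (11) give

$$F(1+9\alpha)-F(1-9\alpha)\le C\sqrt\alpha\,(\log K)\,F.\tag{13}$$

**Step 2: upper bound.** Fix the means, an arm $k$ with gap $\Delta>0$, and any $u\ge\sigma^2/\Delta^2$. Split the sample counts into blocks $[q,(1+\alpha)q)$, where $q$ ranges over the powers of $1+\alpha$.

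By the maximal inequality, the best arm's index falls $\alpha\Delta$ below its mean within a given block with probability at most $(2q/n)e^{-\alpha^2q/(4u)}$. These probabilities sum to at most $Cu/(n\alpha^3)$.

For $j\ge A:=2(1+7\alpha)u\log(e+n/u)$, the bonus in (3) is at most $(1-2\alpha)\Delta$. Outside the event above, a further pull of arm $k$ then requires $\bar r_{k,j}\ge\mu_k+\alpha\Delta$. The expected number of such $j$ is at most $2u/\alpha^2$. So

$$\mathbb E[n_{k,n}\mid\mu]\le\lceil A\rceil+Cu/\alpha^3.$$

Take $u=\bar\sigma^2/\Delta^2$ with $\bar\sigma=\max\{\sigma,\ell^{-2}\}$, so that $n/u\le2\ell^4e^\lambda$.

For $\Delta\ge\underline\Delta$, we have $\log(e+n/u)\le(1+\alpha)\lambda$ and $C\alpha^{-3}\le\alpha\lambda$. If $\bar\sigma=\sigma$, these gaps cost at most $(1+\alpha)F(1+9\alpha)$. If $\bar\sigma=\ell^{-2}$, then $\lceil A\rceil\le1+A$ and (12) bound their cost by $F+CK\ell^{-2}\le(1+\alpha)F$.

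A gap $\Delta<\underline\Delta$ costs at most $\min\{n\Delta,\ \Delta+C\bar\sigma^2\alpha\ell/\Delta\}$. By Lemma 5 and (11), these gaps cost at most $C\kappa(b+\bar\sigma^2\alpha^2\ell^2)\le\alpha F$ in total. With (13), the regret of (3) is at most $(1+C\sqrt\alpha\log K)F$.

**Step 3: lower bound.** Let $\rho(\mu)$ be the regret of the Bayes-optimal policy on instance $\mu$. Consider arm 1 with $\Delta=M-\mu_1\ge\underline\Delta$, and now put $A=(1-9\alpha)f\le n/2$. Let $\mu'$ be $\mu$ with $\mu_1$ replaced by $M+\alpha\Delta$.

Under $\mu$, the log-likelihood ratio of $\mu$ to $\mu'$ is a Gaussian random walk in the number of pulls of arm 1. Before step $A$, its mean is at most $(1-4\alpha)\lambda$ and its variance is at most $2\lambda$. It exceeds $(1-2\alpha)\lambda$ in that time with probability at most $e^{-\alpha^2\lambda}\le\alpha$. Also $\rho(\mu')\ge\frac12n\alpha\Delta\,\mathbb P_{\mu'}(n_{1,n}<A)$. A change of measure gives

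$$\mathbb P_\mu(n_{1,n}<A)\le\alpha+\frac{2\Delta}{\alpha b}\,e^{-2\alpha^2\ell}\rho(\mu').\tag{14}$$

Let $y=\log K$ and $\mathcal G=\{|M|\le y,\ \underline\Delta\le\Delta\le2y\}$. On $\mathcal G$ we have $\Delta^2\lceil A\rceil\le Cb\ell$ and $|\mu_1'|\le2y$. The map $\mu_1\mapsto\mu_1'$ is affine with slope $-\alpha$. Hence

$$\mathbb E[\rho(\mu')\mathbf 1_{\mathcal G}]\le\alpha^{-1}e^{2y^2}V_n.$$

If $\Delta\ge\underline\Delta$ and $\mathcal G$ fails, then either $|M|>y$, or $\mu_1<-y$ and $\Delta\ge1$. Each event has probability at most $2Ke^{-y^2/2}$. Using $\Delta\lceil A\rceil\le\Delta+2\sigma^2\lambda/\Delta$ with (11) and (12), we get

$$K\,\mathbb E[\Delta\lceil A\rceil\mathbf 1_{\mathcal G}]\ge F(1-9\alpha)-\alpha F.$$

Now insert (14) into $\mathbb E_\mu n_{1,n}\ge\lceil A\rceil\,\mathbb P_\mu(n_{1,n}\ge A)$. Repeating the argument for every arm gives

$$V_n\ge(1-\alpha)\big(F(1-9\alpha)-\alpha F\big)-CK\ell\alpha^{-2}e^{2y^2-2\alpha^2\ell}\,V_n.$$

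The last coefficient is at most $\alpha$, because $\alpha^2\ell\ge\ell^{2/3}/2$. By (13), $V_n\ge(1-C\sqrt\alpha\log K)F$. Together with Step 2 and (11), this proves both claims. ∎
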